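# REGULARIZATION AND ITERATION METHODS FOR MONOTONE VARIATIONAL INEQUALITIES WITH NONEXPANSIVE REGULARIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a closed convex subset $C$ of a real Hilbert space. Chen, Su and Xu regularized the variational inequality governed by $I-T$ with a contraction $f$. They proved norm convergence of the regularized solutions and of an iteration with relaxation parameter $\gamma\in(0,1]$. We allow $f$ to be any nonexpansive self-mapping of $C$ and determine exactly when the regularized solutions converge in norm for every solvable problem. We do the same for the iteration when $\gamma<1$ and the regularization parameters form a nonsummable null sequence. For $\gamma=1$ our conditions remain necessary. They are then sufficient under the usual control condition if $f$ is pointwise strongly nonexpansive, as all contractions are. The two methods turn out to admit different classes of regularizers.

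*2020 Mathematics Subject Classification*: 47H09, 47J20, 47J25.

*Key words and phrases*: Variational inequality, Nonexpansive regularizer, Viscosity approximation, Norm convergence, Well-posedness.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $T:C\to C$ be nonexpansive. We study the variational inequality (VI)

$$x^*\in C,\qquad \langle (I-T)x^*,x-x^*\rangle\ge0,\quad x\in C. \tag{1.1}$$

Testing with $x=Tx^*$ shows that its solution set $S$ is $Fix(T)$. Given $f:C\to C$ and $\gamma\in(0,1]$, the regularization method and the iteration method of Chen, Su and Xu [7] take the form

$$x_t=tf(x_t)+(1-t)Tx_t,\qquad 0<t<1, \tag{1.2}$$

$$x_{n+1}=(1-\gamma)x_n+\gamma[t_nf(x_n)+(1-t_n)Tx_n],\qquad x_0\in C. \tag{1.3}$$

The parameters $t_n\in(0,1]$ are subject there to the conditions

- (C1) $t_n\to0$;
- (C2) $\sum t_n=\infty$;
- (C3) $\sum|t_{n+1}-t_n|<\infty$ or $t_n/t_{n+1}\to1$.

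By [7, Theorems 3.3 and 4.1], if $S\neq\emptyset$ and $f$ is a contraction, both methods converge in norm to the unique solution of

$$x^*\in S,\qquad\langle (I-f)x^*,x-x^*\rangle\ge0,\quad x\in S. \tag{1.4}$$

Regularization by contractions is the viscosity method of Moudafi [14] and Xu [21]. The hypothesis on $f$ has been relaxed in several ways. Suzuki [19] admits Meir–Keeler contractions, also in Banach spaces, and Kohlenbach and Pinto [12] made his results quantitative. Combettes and Hirstoaga [8] treat approximating curves with uniformly monotone regularizing operators. For merely nonexpansive $f$, the results of [15, 13] use an assumption on the generated sequence or an error bound for $T$. For related minimization problems in finite dimensions, the distance to the solution set is known to tend to zero [6, 16]. All these results give sufficient conditions.

Our aim is to find the exact conditions on a nonexpansive $f$, which to our knowledge have not been identified before. Put $G=I-f$. We call $f$ *rotund at* $y\in C$ if every bounded sequence $\{u_k\}\subset C$ with

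$$Gu_k\to Gy\qquad\text{and}\qquad\langle Gy,u_k-y\rangle\to0 \tag{1.5}$$

converges in norm to $y$. This notion is modelled on the E-property of norms of Fan and Glicksberg [9] and is akin to Browder's condition $(S)_+$. Let $\gamma<1$ and assume only (C1) and (C2). We prove the following, where "every $T$" means every nonexpansive $T:C\to C$ with $S\ne\emptyset$.

1. Rotundity at a single solution of (1.4) makes both methods converge to that solution.
2. Solutions of (1.2) exist and, however chosen, converge in norm for every $T$ **if and only if** $f$ has exactly one fixed point and is rotund at all other points.
3. The iteration (1.3) converges in norm for every $T$, with a limit independent of $x_0$, **if and only if** $f$ has a fixed point and is rotund at all points. We also characterize convergence with a limit that may depend on $x_0$.
4. The condition in 3 is strictly stronger than the condition in 2.

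The same statements hold for $\gamma=1$ if (C3) holds and $f$ is pointwise strongly nonexpansive. They therefore contain the convergence theorems of [7] and their versions for Meir–Keeler contractions in Hilbert spaces. For $\gamma=1$ without these two assumptions, we prove only the necessity of our conditions for the iteration.

Section 2 collects definitions and lemmas. Sections 3 and 4 treat (1.2) and (1.3), respectively, and Section 5 deals with hierarchical minimization.

## 2. Preliminaries

From now on $f,T:C\to C$ are nonexpansive, $G=I-f$ and $F=I-T$. Besides rotundity we use two concepts.

(i) $f$ is *demicompact* (at $0$, cf. [17]) if every bounded sequence $\{u_k\}\subset C$ with $Gu_k\to0$ has a norm convergent subsequence.

(ii) $f$ is *pointwise strongly nonexpansive* if, for every $y\in C$ and every bounded $\{u_k\}\subset C$,
$$\|u_k-y\|-\|f(u_k)-f(y)\|\to0\quad\Longrightarrow\quad Gu_k\to Gy.$$

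Property (ii) is a weak form of the strong nonexpansivity of Bruck and Reich [5]. In particular, all averaged mappings have it.

**Notation.** The arrows $\to$ and $\rightharpoonup$ denote norm and weak convergence. We write $P_K$ for the metric projection onto $K$ and $d(x,K)$ for the distance to $K$. By VI$(K)$ we mean problem (1.4) with $K$ in place of $S$.

**Example 2.1.** (a) Suppose that for every $\varepsilon>0$

$$\inf\{\|x-y\|-\|f(x)-f(y)\| : x\in C,\ \|x-y\|\ge\varepsilon\}>0. \tag{2.1}$$

The difference in (2.1) is at most $\|Gx-Gy\|$, so $f$ is rotund at $y$. If (2.1) holds for all $y$, then (ii) holds too. This covers contractions, Meir–Keeler contractions (by [19, Proposition 2]), and all $f$ with $\|f(x)-f(y)\|\le\rho(y)\|x-y\|$ and $\rho(y)<1$.

(b) Let $C=H$ and $f=I-P_B$, where $B$ is the closed unit ball. Then $f$ is averaged and $G=P_B$ is not even injective. Still, $f$ is rotund everywhere. This is clear for $\|y\|<1$. For $\|y\|\ge1$, the first relation in (1.5) gives $u_k=m_ky/\|y\|+o(1)$ with $m_k=\max\{1,\|u_k\|\}$, and the second gives $m_k\to\|y\|$.

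(c) If $\dim H<\infty$, then $f$ is demicompact. It is rotund at $y$ exactly when no $x\ne y$ satisfies $Gx=Gy$ and $\langle Gy,x-y\rangle=0$.

In the next two lemmas $D\subset H$ is nonempty, closed and convex, $N:D\to H$ is nonexpansive, and $A=I-N$.

**Lemma 2.2.** (cf. [3]).

(a) $\langle Ax-Ay,x-y\rangle\ge\frac12\|Ax-Ay\|^2$ *for $x,y\in D$.*

(b) *If $u_k\rightharpoonup u$ and $Au_k\to b$, then $Au=b$.*

(c) *If $D$ is bounded and $N(D)\subset D$, then $N$ has a fixed point.*

For $y\in D$ put $Z(A,y)=\{x\in D:\langle Ax,x-y\rangle\le0\}$. The following facts are standard. Part (c) is Baillon's estimate [1].

**Lemma 2.3.** (a) *$Z(A,y)$ is star-shaped about $y$. If it is bounded and $K$ is closed and convex with $y\in K\subset D$, then some $x\in K$ satisfies $\langle Ax,w-x\rangle\ge0$ for all $w\in K$.*

(b) *Let $\xi$ be a convex combination of finitely many $v_i\in D$ with $\|v_i-v_j\|\le\Delta$ and $\|Av_i-b\|\le\varepsilon$. Then $\|A\xi-b\|\le\varepsilon+\sqrt{2\Delta\varepsilon}$.*

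(c) *If $N(D)\subset D$, $Ny=y$ and $\bar x=\frac1m\sum_{i=1}^mN^ix$, then $\|A\bar x\|\le2\|x-y\|/\sqrt m$.*

*Proof.* (a) The first assertion follows from the monotonicity of $A$. Take an open ball containing $Z(A,y)$ and let $K'$ be the intersection of its closure with $K$. A fixed point $x$ of $P_{K'}N$ satisfies the required inequality for $w\in K'$. Taking $w=y$ shows that $x$ lies in the open ball, so the inequality extends to $K$.

(b) Write $\xi=\sum a_iv_i$. Since $\sum a_i(\xi-v_i)=0$,
$$\tfrac12\sum a_i\|A\xi-Av_i\|^2\le\sum a_i\langle A\xi-Av_i,\xi-v_i\rangle=\sum a_i\langle b-Av_i,\xi-v_i\rangle\le\Delta\varepsilon .$$
Hence $\|A\xi-Av_i\|\le\sqrt{2\Delta\varepsilon}$ for some $i$.

(c) Using $\|N^ix-\bar x\|\ge\|N^{i+1}x-N\bar x\|$ and telescoping, we get
$$\|A\bar x\|^2=\frac1m\sum_{i=1}^m\big(\|N^ix-N\bar x\|^2-\|N^ix-\bar x\|^2\big)\le\frac{\|Nx-N\bar x\|^2}m\le\frac{4\|x-y\|^2}m.\qquad∎$$

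**Lemma 2.4.** *Let $y$ solve (1.4), let $b=Gy$, and let $\{u_k\}\subset C$ be bounded with $Fu_k\to0$. Then $\liminf\langle b,u_k-y\rangle\ge0$. If, in addition, $f$ is rotund at $y$ and*
$$\limsup\big(c\|Gu_k-b\|^2+\langle b,u_k-y\rangle\big)\le0$$
*for some $c>0$, then $u_k\to y$.*

*Proof.* The weak cluster points of $\{u_k\}$ lie in $S$ by Lemma 2.2(b), which gives the first assertion. Together with the additional hypothesis it yields (1.5). ∎

**Lemma 2.5.** *Suppose $Fix(f)$ is nonempty and bounded and $f$ is rotund at each point of $C\setminus Fix(f)$. Then $Z(G,y)$ is bounded for every $y\in C$. Consequently VI$(K)$ is solvable for every nonempty closed convex $K\subset C$.*

*Proof.* If $Gy=0$, then $Z(G,y)\subset Fix(f)$ by Lemma 2.2(a). Let $Gy\ne0$ and suppose that $v_k\in Z(G,y)$ and $\|v_k-y\|\to\infty$. We may assume that $p_k=(v_k-y)/\|v_k-y\|\rightharpoonup p$. Fix $z\in Fix(f)$. From
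$$\tfrac12\|Gv_k\|^2\le\langle Gv_k,v_k-z\rangle\le\langle Gv_k,y-z\rangle$$
we see that $\{Gv_k\}$ is bounded.

For $s>0$ the point $w=z+sp$ belongs to $C$, being the weak limit of $z+s(v_k-z)/\|v_k-y\|$. Moreover,
$$\langle Gw,v_k-w\rangle\le\langle Gv_k,v_k-w\rangle\le\langle Gv_k,y-w\rangle=O(1).$$
Division by $\|v_k-y\|$ gives $\langle Gw,p\rangle\le0$, so $\frac12\|Gw\|^2\le\langle Gw,w-z\rangle\le0$. Thus $z+sp\in Fix(f)$ for all $s>0$, which forces $p=0$.

For large $k$ the points $u_k=y+p_k$ lie in $Z(G,y)$. Hence
$$\tfrac12\|Gu_k-Gy\|^2\le-\langle Gy,p_k\rangle\to0 .$$
So (1.5) holds although $\|u_k-y\|=1$, a contradiction. The last assertion follows from Lemma 2.3(a). ∎

Our counterexamples use nonempty bounded closed convex sets $K_1\supset K_2\supset\cdots$ and the mapping

$$I-\sum_{j\ge1}\lambda_j(I-P_{K_j}),\qquad \lambda_1=\tfrac12,\quad0<\lambda_{j+1}\le\tfrac12\lambda_j. \tag{2.2}$$

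It is a convex combination of $I$ and the $P_{K_j}$. It is therefore nonexpansive, fixes every point of the nonempty set $\bigcap K_j$, and maps $C$ into $C$ if $K_1\subset C$. Note that $\sum_{i>j}\lambda_i\le2\lambda_{j+1}$.

## 3. A Regularization Method

Put $A_t=tG+(1-t)F$. A *regularized solution* is a solution $x_t\in C$ of (1.2) or, equivalently, of the VI for $A_t$ on $C$. Since $f$ is only nonexpansive, neither existence nor uniqueness is automatic.

**Theorem 3.1.** *Let $y$ solve (1.4) and let $f$ be rotund at $y$. Then regularized solutions exist for all small $t>0$, and every choice of them converges in norm to $y$ as $t\downarrow0$.*

*Proof.* Every $x_t$ lies in $Z(A_t,y)$. In view of Lemma 2.3(a), it suffices to show that for each $r>0$ this set lies in the ball of radius $r$ about $y$ when $t$ is small. If not, star-shapedness provides $s_k\downarrow0$ and $u_k\in Z(A_{s_k},y)$ with $\|u_k-y\|=r$. With $b=Gy$, Lemma 2.2(a) gives
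$$\tfrac{1-s_k}2\|Fu_k\|^2+s_k\big(\tfrac12\|Gu_k-b\|^2+\langle b,u_k-y\rangle\big)\le0 .$$
Hence $Fu_k\to0$, and Lemma 2.4 gives $u_k\to y$, a contradiction. ∎

For the converse we turn a failure of rotundity into a divergent sequence of sharp solutions on nested sets.

**Lemma 3.2.** *Suppose $Gy\ne0$ and $f$ is not rotund at $y$. Then there are a bounded sequence $\{y_j\}\subset C$ with $\lim\|y_{j+1}-y_j\|>0$ and constants $c_j,L_j>0$ such that, with $K_j=\overline{\rm conv}\{y_l:l\ge j\}$,*

$$\langle Gy_j,x-y_j\rangle\ge c_j\|x-y_j\|-L_j\,d(x,K_j),\qquad x\in H. \tag{3.1}$$

*Proof.* Let $b=Gy$. There are $0<r\le\|b\|/8$ and a bounded sequence $\{u_k\}\subset C$ satisfying (1.5) with $\|u_k-y\|\ge r$. For odd $k$, replace $u_k$ by the point of $[y,u_k]$ at distance $r$ from $y$. For even $k$, replace it by $y$. By Lemma 2.3(b), (1.5) is preserved. Therefore
$$\delta_k:=\sup_{l\ge k}|\langle Gu_k,u_l-u_k\rangle|\to0 .$$

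Choose $\varepsilon_k\in(0,1)$ with $\varepsilon_k\to0$ and $\delta_k/\varepsilon_k\to0$, and put $y_k=u_k-\varepsilon_kGu_k\in C$. Since $G$ is 2-Lipschitz and $\|u_l-u_k\|\le2r$, we have for $l\ge k$
$$\langle Gy_k,u_l-y_k\rangle\ge-\delta_k+\varepsilon_k\|Gu_k\|\big(\|Gu_k\|-4r-2\varepsilon_k\|Gu_k\|\big).$$
The right side does not depend on $l$ and is positive for large $k$. Also $y_l-u_l\to0$. We can thus pass to a subsequence with indices of alternating parity for which, after relabelling,
$$\inf_{l>j}\langle Gy_j,y_l-y_j\rangle>0\quad\text{for each }j,\qquad\|y_{j+1}-y_j\|\to r .$$

By boundedness there is $c_j>0$ such that $\langle Gy_j,x-y_j\rangle\ge c_j\|x-y_j\|$ for $x=y_l$, $l\ge j$. This inequality defines a closed convex set, so it holds on $K_j$. Applying it to $P_{K_j}x$ gives (3.1) with $L_j=c_j+\|Gy_j\|$. ∎

**Theorem 3.3.** *For a nonexpansive $f:C\to C$ the following are equivalent.*

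(a) *For every nonexpansive $T:C\to C$ with $S\neq\emptyset$, regularized solutions exist for all $t\in(0,1)$ and every choice of them converges in norm as $t\downarrow0$.*

(b) *$f$ has exactly one fixed point and is rotund at every other point of $C$.*

*In this case the limit is the unique solution of (1.4).*

*Proof.* Assume (b). By Lemma 2.5, (1.4) has a solution $y$ and $Z(G,y)$ is bounded. Since $\langle Fx,x-y\rangle\ge0$, we have $Z(A_t,y)\subset Z(G,y)$. So $x_t$ exists by Lemma 2.3(a). If $Gy\neq0$, Theorem 3.1 gives $x_t\to y$. If $Gy=0$, then $x_t\in Z(G,y)\subset Fix(f)=\{y\}$. Every solution of (1.4) is thus the limit, and uniqueness follows.

Assume (a). For $T=I$ the regularized solutions are the fixed points of $f$, so there is exactly one. Suppose rotundity fails at another point. Take the sets of Lemma 3.2, let $\Delta=\operatorname{diam}K_1$, and let $T$ be the mapping (2.2), with weights to be chosen. We have
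$$\langle x-P_{K_i}x,x-y_j\rangle\ge\begin{cases}d(x,K_i)^2,&i\le j,\\-\Delta\|x-y_j\|,&i>j.\end{cases}$$
The first bound holds because $y_j\in K_i$, and the second because $I-P_{K_i}$ is monotone.

Let $t\le\frac12$. From $\langle A_tx_t,x_t-y_j\rangle=0$, the monotonicity of $G$ and (3.1) we obtain
$$(tc_j-2\lambda_{j+1}\Delta)\|x_t-y_j\|\le tL_j\,d(x_t,K_j)-\tfrac{\lambda_j}2d(x_t,K_j)^2\le\frac{t^2L_j^2}{2\lambda_j}.$$
Given $\lambda_j$, choose $0<s_j\le1/(j+1)$ with $s_jL_j^2\le c_j\lambda_j/j$. Then choose $\lambda_{j+1}$ with $4\lambda_{j+1}\Delta\le s_jc_j$. It follows that $\|x_{s_j}-y_j\|\le1/j$. As $\{y_j\}$ is not Cauchy, this contradicts (a). ∎

**Remark 3.4.** If $S=\emptyset$, any regularized solutions $x_{s_k}$ with $s_k\to0$ satisfy $\|x_{s_k}\|\to\infty$, as in [7, Corollary 3.4]. Indeed, along a bounded subsequence $Fx_{s_k}\to0$, and Lemma 2.2(b) would produce a point of $S$.

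## 4. An Iteration Method

Fix $\gamma\in(0,1]$ and a sequence $\{t_n\}\subset(0,1]$ satisfying (C1) and (C2). Our sufficiency results, but not the necessity results, also require

**(H)** either $\gamma<1$, or (C3) holds and $f$ is pointwise strongly nonexpansive.

Some restriction on $f$ is needed when $\gamma=1$. For example, $f=T=-I$ on $\mathbb R$ gives $x_n=(-1)^nx_0$, although $f$ is rotund everywhere. For constant $f$, it is known that (C3) can be dropped when $\gamma<1$ [20].

Put $V_t=I-\gamma A_t$ for $t\in[0,1]$. These are nonexpansive self-mappings of $C$, and (1.3) reads $x_{n+1}=V_{t_n}x_n$. Write $U=V_0$ and $g=V_1$. For $y\in S$ and $b=Gy$,
$$V_tx-y=(1-t)(Ux-y)+t(gx-gy)-\gamma tb .$$
In particular,

$$\|V_tx-y\|\le\|x-y\|+t\|b\|. \tag{4.1}$$

Define
$$E(x)=\|x-y\|^2-\|Ux-y\|^2,$$
$$D(x)=\|x-y\|^2-\|gx-gy\|^2+\tfrac{\gamma^2}2\|Gx-b-Fx\|^2 .$$
Apply $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ with $q=-\gamma tb$, and expand the squared norm of the convex combination. Since $(Ux-y)-(gx-gy)=\gamma(Gx-b-Fx)$, we get for $t\le\frac12$

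$$\|V_tx-y\|^2\le\|x-y\|^2-\tfrac12E(x)-t\big[D(x)+2\gamma\langle b,V_tx-y\rangle\big]. \tag{4.2}$$

The same expansion for $U=(1-\gamma)I+\gamma T$ and $g=(1-\gamma)I+\gamma f$ gives

$$E(x)\ge\gamma(1-\gamma)\|Fx\|^2,\qquad D(x)\ge\gamma(1-\gamma)\|Gx-b\|^2. \tag{4.3}$$

Hence, in both cases of (H), every bounded sequence $\{u_k\}\subset C$ satisfies

$$D(u_k)\to0\quad\Longrightarrow\quad Gu_k\to b\ \text{ and }\ Fu_k\to0. \tag{4.4}$$

**Theorem 4.1.** *Assume* (C1), (C2) *and* (H). *Let $y$ solve (1.4) and let $f$ be rotund at $y$. Then $x_n\to y$ for every $x_0\in C$.*

*Proof.* Fix $r>0$ and let $\Sigma=\{x\in C:\|x-y\|=r\}$. We claim that there are $\eta,\tau>0$ and an integer $m\ge1$, with $m=1$ if $\gamma<1$, such that

$$\|V_t^mx-y\|\le r-\eta t,\qquad x\in\Sigma,\ 0<t\le\tau. \tag{4.5}$$

(1°) *Proof of (4.5) for $\gamma<1$.* Otherwise there are $s_k\downarrow0$ and $u_k\in\Sigma$ with $\|V_{s_k}u_k-y\|>r-s_k/k$. By (4.2), for large $k$,
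$$\tfrac12E(u_k)+s_k\big[D(u_k)+2\gamma\langle b,V_{s_k}u_k-y\rangle\big]\le2rs_k/k .$$
By (4.3), $Fu_k\to0$, and so $V_{s_k}u_k-u_k\to0$. Dividing by $s_k$ we find
$$\limsup\big((1-\gamma)\|Gu_k-b\|^2+2\langle b,u_k-y\rangle\big)\le0 .$$
Lemma 2.4 gives $u_k\to y$, which is impossible.

(2°) *Proof of (4.5) for $\gamma=1$.* Otherwise, for each $m\ge2$ there are $0<s\le\min\{r,m^{-2}\}$ and $u\in\Sigma$ with $\|V_s^mu-y\|>r-s$. Put $v_i=V_s^iu$. The following estimates are uniform in $0\le i\le m$ as $m\to\infty$.

By (4.1), $\|v_i-y\|=r+o(1)$. Hence $\|V_sv_i-Tv_i\|=O(s)$, and therefore $\|v_i-T^iu\|=O(ms)=o(1)$. Set
$$\bar v_m=\frac1m\sum_{i=1}^mv_i,\qquad \bar D_m=\frac1m\sum_{i=1}^mD(v_i).$$
Lemma 2.3(c) gives $F\bar v_m\to0$, so $\liminf\langle b,\bar v_m-y\rangle\ge0$ by Lemma 2.4. On the other hand, summing (4.2) over $x=v_0,\dots,v_{m-1}$ and dividing by $ms$ gives
$$\bar D_m+2\langle b,\bar v_m-y\rangle\le\frac{2r+D(v_m)}m\to0 .$$
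Thus $\bar D_m\to0$ and $\langle b,\bar v_m-y\rangle\to0$.

Choose $\mu_m\to\infty$ with $\mu_m\bar D_m\to0$. Let $w_m$ minimize $\mu_mD(\cdot)+\langle b,\cdot-y\rangle$ over $v_1,\dots,v_m$. A minimum does not exceed a mean, so
$$\limsup\big(\mu_mD(w_m)+\langle b,w_m-y\rangle\big)\le0 .$$
Consequently $D(w_m)\to0$ and $\limsup\langle b,w_m-y\rangle\le0$. By (4.4) and Lemma 2.4, $w_m\to y$. This contradicts $\|w_m-y\|\to r$.

(3°) *Descent outside the ball.* Put
$$a_n=\|x_n-y\|,\qquad W_n=V_{t_{n+m-1}}\cdots V_{t_n},\qquad\beta_n=\sum_{i=0}^{m-1}|t_{n+i}-t_n| .$$
Let $M$ bound $\|f(x)-Tx\|$ for $\|x-y\|\le r+m\|b\|$. By (4.1) and nonexpansivity, $\|W_nx-V_{t_n}^mx\|\le M\beta_n$ on $\Sigma$. If $a_n\ge r$, let $x$ be the point of $[y,x_n]$ on $\Sigma$. For large $n$, (4.5) gives

$$a_{n+m}\le\|x_n-x\|+\|W_nx-y\|\le a_n-\eta t_n+M\beta_n. \tag{4.6}$$

(4°) *Conclusion.* If $\gamma<1$, then $\beta_n=0$. Otherwise (C3) gives $\sum\beta_n<\infty$ or $\beta_n=o(t_n)$. In all cases $\sigma_n=\max\{M\beta_n-\eta t_n/2,0\}$ is summable. Also $\sum_jt_{jm}=\infty$, because $\sum_{i<m}t_{n+i}\le mt_n+\beta_n$. By (4.6), $a_{jm}<r$ for infinitely many $j$.

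Let $j_0$ be such an index, sufficiently large, and let $j\ge j_0$. Take the last $j'\le j$ with $a_{j'm}<r$. Using (4.1) on the block starting at $j'm$ and (4.6) on the later blocks, we get
$$a_{jm}\le r+m\|b\|\sup_{n\ge j_0m}t_n+\sum_{n\ge j_0m}\sigma_n .$$
Letting $j_0\to\infty$ and using (4.1) inside the blocks, we obtain $\limsup a_n\le r$. Since $r$ was arbitrary, $x_n\to y$. ∎

We next give two constructions of divergent iterations. Both work for the prescribed $\gamma$ and $\{t_n\}$.

**Proposition 4.2.** *Suppose $f$ is not rotund at some point of $C\setminus Fix(f)$, and let $x_0\in C$. Then $\{x_n\}$ does not converge in norm for some $T:C\to C$ of the form (2.2).*

*Proof.* Take $y_j$ and $K_j$ from Lemma 3.2, and fix $z\in\bigcap K_j$. Suppose $\lambda_1,\dots,\lambda_j$ have been chosen. Let $\{\xi_n\}$ be the sequence (1.3) starting at $x_0$ for the mapping
$$T_j=I-\sum_{i\le j}\lambda_i(I-P_{K_i}),$$
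which fixes $y_j$. Put $a_n=\|\xi_n-y_j\|$, $d_n=d(\xi_n,K_j)$ and $\kappa=\gamma\lambda_j/2$.

For $T_j$ and $y=y_j$, convexity of the squared norm gives $E(\xi_n)\ge2\kappa d_n^2$. By (4.2) and (3.1), for large $n$,
$$a_{n+1}^2\le a_n^2-\kappa d_n^2-2\gamma t_n(c_ja_{n+1}-L_jd_{n+1}).$$
Now $2\gamma t_nL_jd_{n+1}\le\kappa d_{n+1}^2+t_n^2L_j^2/\kappa$. So the nonnegative numbers $q_n=a_n^2-\kappa d_n^2$ satisfy
$$q_{n+1}\le q_n-t_n\big(2\gamma c_ja_{n+1}-t_nL_j^2/\kappa\big).$$
By (C1) and (C2), $\liminf a_n=0$. Choose $n_j\ge j$ with $a_{n_j}\le1/j$, and then $\lambda_{j+1}$ so small that
$$2\lambda_{j+1}\sum_{n<n_j}\|\xi_n-z\|\le1/j .$$

Let $T$ be the resulting mapping (2.2). Since $\|Tx-T_jx\|\le2\lambda_{j+1}\|x-z\|$ and each step of (1.3) is nonexpansive, $\|x_{n_j}-y_j\|\le2/j$ for all $j$. Hence $\{x_n\}$ is not Cauchy. ∎

The second construction moves slowly along quarter circles joining orthonormal vectors. This idea comes from the examples of weak but not strong convergence of Genel and Lindenstrauss [10], Baillon [2] and Hundal [11]. Here the motion must take place among the approximate fixed points of the given $f$.

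**Proposition 4.3.** *Suppose $f$ is not demicompact. Then there are $x_0\in C$ and a mapping $\tilde T$ of the form (2.2) such that $T=P_C\tilde T$ has a fixed point and $\{x_n\}$ does not converge in norm.*

*Proof.* (1°) Take a bounded sequence with $Gu_k\to0$ and no convergent subsequence. We may assume $u_k\rightharpoonup z$ and $\|u_k-z\|\to r>0$. Then $Gz=0$ by Lemma 2.2(b). After a translation and a dilation, $z=0$ and $r=1$.

Extend $f$ to $H$ as $fP_C$, and extend $G$ accordingly. Note that $d(x,C)\le\|Gx\|$. The Gram–Schmidt process, applied to a sufficiently sparse subsequence of $\{u_k\}$, gives an orthonormal sequence $\{e_k\}$ asymptotic to that subsequence. Thus $Ge_k\to0$.

(2°) Let $m_k=2^{k+2}$. List the vectors
$$\cos\theta\,e_k+\sin\theta\,e_{k+1},\qquad\theta=\frac{i\pi}{2m_k},\quad k\ge1,\ 1\le i\le m_k,$$
as $v_1,v_2,\dots$ in the lexicographic order of $(k,i)$. Write $k(j)$ for the index $k$ of $v_j$. Put $w_0=e_1/2$ and $w_j=\langle w_{j-1},v_j\rangle v_j$. Since
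$$\prod_k\cos^{m_k}\frac\pi{2m_k}\ge1-\sum_k\frac{\pi^2}{8m_k}>\frac12,$$
we have $\frac14\le\|w_j\|\le\frac12$. The segment $I_j=[w_{j-1},w_j]$ lies in ${\rm conv}\{0,e_{k(j)},e_{k(j)+1}\}$.

Let $K_j=\overline{\rm conv}(\{0\}\cup\{w_l:l\ge j\})$. If $v_j$ corresponds to $(k,\theta)$, then $w_{j-1}-w_j$ is a positive multiple of $\sin\theta\,e_k-\cos\theta\,e_{k+1}$. This vector is orthogonal to $w_j$ and has nonpositive inner product with each $w_l$, $l>j$. Therefore

$$P_{K_j}\xi=w_j,\qquad P_{K_i}\xi=\xi\quad(i<j),\qquad\xi\in I_j. \tag{4.7}$$

(3°) Let $\varepsilon_j=2^{-j-5}$ and $n_0=0$. Given $\lambda_j$, choose $n_j>n_{j-1}$ with
$$\prod_{n_{j-1}\le n<n_j}\big(1-\gamma(1-t_n)\lambda_j\big)\le\varepsilon_j .$$
Put $\delta_j=\varepsilon_j/n_j$ and $\lambda_{j+1}=\frac12\min\{\lambda_j,\delta_j\}$.

These numbers do not depend on the vectors $e_k$, and each $k$ equals $k(j)$ for only finitely many $j$. By Lemma 2.3(b) we may therefore pass to a subsequence of $\{e_k\}$, before carrying out (2°), so that $\|G\xi\|\le\delta_j$ on $I_j$ for all $j$. Let $\tilde T$ be the mapping (2.2) and let $T=P_C\tilde T$. Then $T0=0$, and $V_t$ is now defined and nonexpansive on all of $H$.

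(4°) For $\xi\in I_j$ put $\xi'=\xi+\lambda_j(w_j-\xi)\in I_j$. By (4.7) and $0\in K_i$, we have $\|\tilde T\xi-\xi'\|\le2\lambda_{j+1}\|\xi\|\le\delta_j$. Also $d(\xi',C)\le\delta_j$. Hence $\|T\xi-\xi'\|\le2\delta_j$. Together with $\|f(\xi)-\xi\|\le\delta_j$ this gives
$$\big\|V_t\xi-[\xi+\gamma(1-t)\lambda_j(w_j-\xi)]\big\|\le2\delta_j,\qquad\xi\in I_j .$$

Start the recursion in square brackets at $w_{j-1}$ at time $n_{j-1}$, with parameters $t_n$. It stays in $I_j$ and is within $\varepsilon_j$ of $w_j$ at time $n_j$. By nonexpansivity,
$$\|x_{n_j}-w_j\|\le\|x_{n_{j-1}}-w_{j-1}\|+3\varepsilon_j .$$
For $x_0=P_Cw_0$ we obtain $\|x_{n_j}-w_j\|\le4\sum\varepsilon_i=\frac18$ for all $j$. The points $w_j$ at the ends of the quarter circles are mutually orthogonal, hence at least $\sqrt2/4$ apart. The corresponding iterates are at least $(\sqrt2-1)/4$ apart. ∎

**Theorem 4.4.** *Assume* (C1) *and* (C2), *and consider the following statements about a nonexpansive $f:C\to C$.*

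(a) *For every nonexpansive $T:C\to C$ with $S\ne\emptyset$ and every $x_0\in C$, the sequence (1.3) converges in norm.*

(b) *$f$ is demicompact, $f$ is rotund at each point of $C\setminus Fix(f)$, and VI$(K)$ is solvable for every nonempty closed convex $K\subset C$.*

*Then* (a) *implies* (b), *and under* (H) *the two are equivalent. Any norm limit of (1.3) solves (1.4). The last condition in* (b) *is redundant if $Fix(f)$ is nonempty and bounded, in particular if $C$ is bounded.*

*Proof.* Suppose $x_n\to x$. Then $x=Ux$, so $x\in S$. For $w\in S$,
$$\begin{aligned}\|x_{n+1}-w\|^2&\le(1-t_n)^2\|x_n-w\|^2+2t_n\langle gx_n-w,x_{n+1}-w\rangle\\&=\|x_n-w\|^2-2t_n\big(\gamma\langle Gx,x-w\rangle+o(1)\big).\end{aligned}$$
By (C2), $\langle Gx,x-w\rangle\le0$. Thus $x$ solves (1.4).

Assume (a). Taking $T=P_K$ shows that VI$(K)$ is solvable. The other two conditions follow from Propositions 4.2 and 4.3.

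Assume (b) and (H). The set $S$ is closed and convex, so (1.4) has a solution $y$. If $Gy\ne0$, Theorem 4.1 applies. If $Gy=0$, then $\{x_n\}$ is bounded by (4.1), and $\sum t_nD(x_n)<\infty$ by (4.2). By (C2) and (4.4), $Gx_n\to0$ and $Fx_n\to0$ along a subsequence. Demicompactness yields a norm cluster point $z\in S\cap Fix(f)$. By (4.1), $\|x_n-z\|$ is nonincreasing, so $x_n\to z$.

The final assertion follows from Lemmas 2.5 and 2.2(c). ∎

We can now state when the conclusion of [7, Theorem 4.1] holds.

**Theorem 4.5.** *Assume* (C1), (C2) *and* (H). *For a nonexpansive $f:C\to C$ the following are equivalent.*

(a) *For every nonexpansive $T:C\to C$ with $S\neq\emptyset$, the sequence (1.3) converges in norm to a limit independent of $x_0$.*

(b) *$f$ has a fixed point and is rotund at every point of $C$.*

*In this case the limit is the unique solution of (1.4). The implication* (a)$\Rightarrow$(b) *does not require* (H).

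*Proof.* Under (b), rotundity at a fixed point makes that fixed point unique. So (1.4) is solvable by Lemma 2.5, and by Theorem 4.1 each of its solutions is the limit of (1.3).

Assume (a) and take $T=I$. The limit solves VI$(C)$, so it is a fixed point $z$ of $f$. Each fixed point of $f$ generates a constant sequence, so $Fix(f)=\{z\}$. By Theorem 4.4, $f$ is demicompact and is rotund at every $y\ne z$. Demicompactness and the uniqueness of $z$ give rotundity at $z$. ∎

Theorems 3.3 and 4.5 differ only in what they require at the fixed point of $f$. The next example shows that this difference is real.

**Example 4.6.** Let $C=H=\ell^2$ with standard basis $\{e_i\}$. Enumerate as $B_1,B_2,\dots$ the closed balls with centre $me_i$ and radius $\sqrt{m^2+1}$, where $m\in\mathbb Z$ and $i\ge1$. Put
$$f=\sum_{j\ge1}2^{-j}P_{B_j}.$$
Each $B_j$ contains $0$ and all but at most one of the $e_k$. Hence $G0=0$ and $Ge_k\to0$, so $f$ is not demicompact.

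Let $y\ne0$. For suitable $m$ and $i$ we have $\|y\|^2-2m\langle y,e_i\rangle>1$, so $y\notin B_j$ for some $j$. On a ball of some radius $\delta>0$ about $y$, the projection $P_{B_j}$ has a Lipschitz constant $\theta<1$. Consequently
$$\|x-y\|-\|f(x)-f(y)\|\ge2^{-j}(1-\theta)\min\{\delta,\|x-y\|\},\qquad x\in H .$$
So $f$ is rotund at $y$ by (2.1), and $0$ is its only fixed point.

By Theorem 3.3 the regularized solutions converge for every $T$ with $S\neq\emptyset$. Yet, by Proposition 4.3, for every $\gamma\in(0,1]$ and every $\{t_n\}$ satisfying (C1) and (C2), the iteration fails to converge in norm for some such $T$ and some $x_0$. This happens although $\|f(x)-f(y)\|<\|x-y\|$ whenever $x\ne y$.

**Remark 4.7.** Divergence already occurs in $\mathbb R^2$. The projection $f$ onto a line is not rotund at any point off that line, so Proposition 4.2 applies. For related planar examples in convex optimization, see [4].

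## 5. Application in Minimization

Let $\mathcal F$ be the class of convex functions on $H$ with 1-Lipschitz gradient. Other Lipschitz constants reduce to this one by scaling. Consider the problem

$$\min_{x\in Q}\varphi(x), \tag{5.1}$$

where $\varphi\in\mathcal F$ and $Q\subset H$ is nonempty, closed and convex. To select a solution that minimizes a second function $h\in\mathcal F$, one can use

$$x_{n+1}=t_n\big(x_n-\nabla h(x_n)\big)+(1-t_n)P_Q\big(x_n-\nabla\varphi(x_n)\big). \tag{5.2}$$

Sabach and Shtern [18] studied this method for strongly convex $h$. Recall that $h$ is *Tikhonov well-posed* on $K$ if it has a minimizer on $K$ to which every minimizing sequence in $K$ converges in norm.

**Theorem 5.1.** *Let $h\in\mathcal F$ and assume* (C1) *and* (C2). *The following are equivalent.*

(a) *For every solvable problem (5.1), the sequence (5.2) converges in norm to a limit independent of $x_0\in H$.*

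(b) *$h$ is Tikhonov well-posed on every nonempty closed convex subset of $H$.*

*In this case the limit minimizes $h$ over the solution set of (5.1).*

*Proof.* Let $C=H$ and $f=I-\nabla h$. We use three facts from [3]. For $\psi\in\mathcal F$, both $\nabla\psi$ and $I-\nabla\psi$ are firmly nonexpansive. A composition of two firmly nonexpansive mappings is $\frac23$-averaged. Finally,

$$\tfrac12\|Gu-Gy\|^2\le h(u)-h(y)-\langle Gy,u-y\rangle\le\langle Gu-Gy,u-y\rangle. \tag{5.3}$$

We first show that (b) is equivalent to

(b′) $f$ has a fixed point and is rotund everywhere.

Assume (b). The minimizer of $h$ on $H$ is a fixed point of $f$. If a bounded sequence satisfies (1.5), then $h(u_k)\to h(y)$ by (5.3). The point $y$ minimizes $h$ on $K=\{x:\langle Gy,x-y\rangle=0\}$, and $u_k-P_Ku_k\to0$. So $\{P_Ku_k\}$ is a minimizing sequence, and $u_k\to y$.

Assume (b′). By Lemma 2.5, $h$ has a minimizer $y$ on any nonempty closed convex $K$. If some minimizing sequence does not converge to $y$, convexity provides one with $\|u_k-y\|=r>0$. Since $\langle Gy,u_k-y\rangle\ge0$, the first inequality in (5.3) gives (1.5). This contradicts rotundity.

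Now suppose (b′) holds. Write $P_Q(I-\nabla\varphi)=\frac13I+\frac23T'$ with $T'$ nonexpansive. Then $Fix(T')$ is the solution set of (5.1). The mapping $f'=I-\frac32\nabla h$ is nonexpansive and also satisfies (b′). Since (5.2) is the iteration (1.3) for $f'$, $T'$ and $\gamma=\frac23$, Theorem 4.5 gives (a) and identifies the limit.

Conversely, assume (a). For $C=H$, the proof of (a)$\Rightarrow$(b) in Theorem 4.5 uses only $I$, the projections $P_K$ and the mappings (2.2). Each of them equals $I-\nabla\varphi$ for some $\varphi\in\mathcal F$, namely $0$, $\frac12d(\cdot,K)^2$ and $\frac12\sum\lambda_jd(\cdot,K_j)^2$, respectively. That proof, with $\gamma=1$ and $Q=H$, therefore yields (b′). ∎
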